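# Optimal Few-Shot Diffusion Policies Must Memorize: Minimax Rates for Transfer with a Frozen Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion policy is often adapted to a new task by freezing a pre-trained state encoder and refitting the score network on $m$ demonstrations. The existing guarantee for this procedure passes through estimation of the expert's action density. It gives an optimality gap of order $m^{-1/(d_a+d+9)}$, where $d_a$ and $d$ are the dimensions of the action and of the representation. We show that the dependence of the exponent on $d_a$ is avoidable, and that avoiding it forces the policy to memorize. After enough pre-training, the minimax gap is of order $m^{-1/d}$ for every $d_a$, and of order $m^{-1/(d+1)}$ among stationary policies. When the source tasks identify the representation, our upper and lower bounds match up to logarithms in the few-shot regime, jointly in the source and target sample sizes and, for unrestricted policies, the horizon. Conversely, if $d_a>2d$, every learner with the rate $m^{-1/d}$ has instances on which it nearly copies a demonstration with probability tending to one. On those instances its total variation distance from the expert tends to one.

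## 1 Introduction

Conditional diffusion models (CDMs) are a standard policy class for imitation learning (Chi et al., 2023). The condition is a high-dimensional observation, and the output is a sequence of motor commands. Demonstrations of a new task are expensive, so the observation encoder is commonly trained on other tasks and then frozen.

Cheng et al. (2025) gave the first statistical theory of this procedure. They assume that all experts depend on the state $s\in[0,1]^D$ through one representation $h_*(s)\in[0,1]^d$. They bound the total variation (TV) error of the fine-tuned CDM and deduce a bound on its optimality gap (their Theorem A.2). The part of that bound due to the $m$ target demonstrations is $H^2m^{-1/(d_a+d+9)}$, where $H$ is the effective horizon. Transfer removes $D$ from this exponent but leaves $d_a$. Accordingly, the authors note that their theory explains a gain mainly when the encoder is a large part of the model, and they ask what happens otherwise.

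Experiments suggest that density estimation is the wrong description of what these policies do. He et al. (2025) report that successful diffusion policies overfit severely and act as lookup tables over the demonstrated actions. They hypothesize that this is beneficial. This raises the following question:

*How many demonstrations does a policy with a pre-trained encoder need, and does it have to learn the expert's action distribution?*

We determine the minimax rate. We also show that, when actions are high-dimensional, a learner that attains it cannot learn the action distribution consistently.

| Learner | Gap due to the target sample | Status |
|---|---|---|
| Fine-tuned CDM (Cheng et al., 2025) | $H^2m^{-1/(d_a+d+9)}$ | upper bound |
| Any learner consistent in TV | exponent at most $2/(d_a+d)$ | Theorem 5.1 |
| Stationary replay | $H^2m^{-1/(d+1)}$ | optimal in $m$ among stationary policies |
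| Cyclic replay | $H^{3/2}(H/m)^{1/d}$ | optimal in $m$ and $H$ |

Table 1: Optimality gaps after sufficient pre-training, up to logarithms.

Our contributions are the following.

- In Section 3, we analyze fine-tuning that is run until the score network memorizes. The resulting policy replays demonstrations with nearby representations. Theorem 3.3 bounds its gap for any frozen encoder, with no term for the complexity of the score network. This improves the target term of Cheng et al. under their own hypotheses.
- In Section 4, we show that denoising at one fixed noise level, with a fixed resolution in the action space, suffices to pre-train the encoder (Theorem 4.2). This removes $d_a$ from the source exponents too. Theorems 4.3 and 4.4 give matching end-to-end upper and lower bounds. Pre-training improves the rate from $m^{-1/D}$ to $m^{-1/d}$, however large $d_a$ is.
- In Section 5, we prove that memorization is necessary. Any learner whose exponent exceeds $2/(d_a+d)$ must, on some instances, nearly copy demonstrations with probability bounded away from zero (Theorem 5.1).

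### 1.1 Related Works

**Distribution Estimation with CDMs.** Fu et al. (2024) and Tang et al. (2024) prove estimation rates for CDMs, and Li et al. (2022) give minimax rates for conditional densities in TV. Cheng et al. (2025) and Huang and Huang (2026) study transfer of a condition encoder. These works measure the error of the learned conditional law. Under our assumptions, even the conditional mean cannot be estimated faster than $m^{-1/(d+2)}$ (Stone, 1982), so our rates cannot follow from a TV guarantee.

**Theory of Imitation Learning.** The closest result is due to Rajaraman et al. (2020). For finite state spaces, they show by a coupling argument that replaying empirical actions has an expected gap that does not depend on the number of actions. Our upper bound builds on this idea. We treat continuous states and a learned encoder, and we control fluctuations of the gap as well as its mean. Foster, Block and Misra (2024) analyze general policy classes through the Hellinger distance between trajectories, which we also use. Their bound scales with the complexity of the whole policy class. Arora et al. (2020) study representation learning for imitation. Maran et al. (2023), Block et al. (2023) and Simchowitz et al. (2025) study how errors compound when actions are continuous.

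**Local Resampling.** Using a neighbor's response as an approximate conditional sample is classical. It underlies matching estimators, whose bias has order $m^{-1/d}$ (Abadie and Imbens, 2006), and tests of conditional independence (Sen et al., 2017; Kim et al., 2022). Fonteneau et al. (2010) build artificial trajectories from nearby transitions without reusing any. We add the minimax theory for imitation, which includes the horizon, the price of stationarity and the value of source data.

**Memorization.** Retrieval policies work well in experiments (Pari et al., 2022; He et al., 2025; Mishra and Manchester, 2026), although memorization can lose the expert's diversity at a given state (Chew Chia et al., 2026). Feldman (2020) and Brown et al. (2021) prove that some prediction problems require memorization. We are not aware of an earlier result of this kind for smooth stochastic experts. Our proof is related to fingerprinting arguments (Dwork et al., 2015).

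## 2 Preliminaries and Problem Setup

**Notations.** Throughout, $2\le d\le D$ and $m\ge2$. We write $\varphi$ for the standard Gaussian density, $\Phi$ for its one-dimensional distribution function, and $\wedge,\vee$ for minimum and maximum. The Hellinger distance is defined by $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Its square is jointly convex and subadditive over products, and

$$\mathrm{TV}\le \mathrm{Hel},\qquad \mathrm{Hel}^2\le 2\,\mathrm{TV}\wedge \mathrm{KL},\qquad \sqrt{Q(A)}\le\sqrt{P(A)}+\mathrm{Hel}(P,Q).\tag{2.1}$$

Unless called absolute, the constants $C,c$ and those in $\lesssim$ may depend on the dimensions and on the constants in the assumptions. They never depend on $m,n,K,H$.

### 2.1 Behavior Cloning with Source Tasks

We use the model of Cheng et al. (2025, Appendix A.2). There are Markov decision processes (MDPs) indexed by $k=0,\dots,K$, and $k=0$ is the target. They share the state space $[0,1]^D$, the action space $\mathbb R^{d_a}$, an initial distribution $\rho$ and a discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. Transitions and rewards are arbitrary measurable maps, with rewards in $[0,1]$. The value of a policy in the target MDP is

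$$V(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t).$$

Its visitation measure $d^\pi$ is the mixture of the laws of $(s_t,a_t)$ with weights $(1-\gamma)\gamma^t$.

Task $k$ has an expert $\pi^k(a|s)$, which need not be optimal. Let $\mu^k$ be the expert's state visitation measure in its own MDP. The learner receives independent pairs $s_i^k\sim\mu^k$, $a_i^k\sim\pi^k(\cdot|s_i^k)$. There are $n$ pairs for each source task and $m$ for the target. Rewards and transitions are not observed.

The learner outputs a policy $\hat\pi$, and its *optimality gap* is $V(\pi^0)-V(\hat\pi)$. A policy may use past states, past actions and internal randomness. It is *stationary* if it is a fixed kernel $\hat\pi(\cdot|s)$.

### 2.2 Diffusion Policies

Let $\phi_\tau(\cdot|a)$ be the density of $\mathcal N(e^{-\tau}a,(1-e^{-2\tau})I)$. For an integrable function $p$, write $p_\tau=\int\phi_\tau(\cdot|a)p(a)\,da$. The denoising loss of a vector field $f$ at noise level $\tau$ is

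$$\ell_\tau(a,f)=\mathbb E_{x\sim\phi_\tau(\cdot|a)}\|f(x)-\nabla_x\log\phi_\tau(x|a)\|^2.\tag{2.2}$$

A diffusion policy has an encoder $h$ and a score network $f(x,w,\tau)$. At state $s$ it plays $X_{T-T_0}$, where

$$dX_u=\big(X_u+2f(X_u,h(s),T-u)\big)du+\sqrt2\,dW_u,\qquad X_0\sim\mathcal N(0,I),\tag{2.3}$$

and $0<T_0<1\le T$. Fine-tuning freezes $h$ and minimizes (2.2) over $f$, averaged over the target sample and over $\tau\in[T_0,T]$.

## 3 Statistical Guarantees for Fine-Tuning by Memorization

We adopt the regularity conditions of Cheng et al. (2025), except that the states need not have a density.

**Assumption 3.1 (Shared representation).** There is an $L$-Lipschitz map $h_*:[0,1]^D\to[0,1]^d$ with $\pi^k(a|s)=g^k(a,h_*(s))$ for all $k$. Each $g^k$ is positive and $C^2$, and $g^k(\cdot,w)$ is a density for every $w\in[0,1]^d$.

**Assumption 3.2 (Sub-Gaussian tail).** $g^k(a,w)\le C_1e^{-C_2\|a\|^2}$.

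**Assumption 3.3 (Lipschitz score).** The map $\nabla_a\log g^k(a,w)$ is $L$-Lipschitz in $a$ and in $w$, and has norm at most $L$ at $a=0$.

### 3.1 Adequate Encoders

**Lemma 3.1.** Under Assumptions 3.1–3.3,
$$\mathrm{Hel}\big(g^k(\cdot,w),g^k(\cdot,w')\big)\le\Lambda_0\|w-w'\|,\qquad \Lambda_0=\sqrt2L\sigma_*,$$
where $\sigma_*^2$ is a uniform bound on $\int\|a\|^2g^k(a,w)\,da$.

Fine-tuning needs only an approximate form of this property.

**Definition 3.1 (Adequacy).** A measurable encoder $h:[0,1]^D\to[0,1]^q$ is $(\Lambda,\eta)$*-adequate* if there is a function $e\ge0$ with $\mathbb E_{\mu^0}e^2\le\eta^2$ such that, for all $s,s'$,

$$\mathrm{Hel}\big(\pi^0(\cdot|s),\pi^0(\cdot|s')\big)\le e(s)+e(s')+\Lambda\|h(s)-h(s')\|.$$

Thus $h_*$ is $(\Lambda_0,0)$-adequate with $q=d$, and the identity is $(L\Lambda_0,0)$-adequate with $q=D$. Any encoder that permits a small score matching error is also adequate.

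**Proposition 3.2.** Suppose Assumptions 3.1–3.3 hold. Let $f$ satisfy $\|f\|\le M_f$ and be $\gamma_f$-Lipschitz in $w$ on $\{\|x\|_\infty\le R_f\}$. Put

$$\mathcal L=\mathbb E_{s\sim\mu^0}\,\mathbb E_{\tau\sim\mathrm{Unif}[T_0,T]}\,\mathbb E_{x\sim\pi^0_\tau(\cdot|s)}\|f(x,h(s),\tau)-\nabla\log\pi_\tau^0(x|s)\|^2 .$$

Then $h$ is $(\gamma_f\sqrt{2T},\eta)$-adequate with $\eta^2\lesssim T\mathcal L+T_0+e^{-2T}+TM_f^2e^{-cR_f^2}$.

The network $f$ only has to exist. The learner never estimates it.

### 3.2 Replay Policies

Hilbert's curve $\mathsf c$ maps $[0,1]$ onto $[0,1]^q$ and satisfies $\|\mathsf c(u)-\mathsf c(u')\|\le4\sqrt q\,|u-u'|^{1/q}$ (see He and Owen, 2016). Give a state $s$ the *key*
$$\big(\min\mathsf c^{-1}(h(s)),\,U\big),$$
where $U$ is a fresh uniform variable that breaks ties. Keys are ordered lexicographically.

Fix a block size $B\le m$, and discard the last few target demonstrations so that $B$ divides their number. Sort the rest by key and cut them into consecutive *blocks* of size $B$. A new key is assigned to the first block whose largest key exceeds it, or to the last block if there is none.

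At step $t$, a replay policy finds the block of $s_t$ and plays the action stored at position $J_t\in\mathbb Z/B\mathbb Z$ of that block.

- **Stationary replay** draws the $J_t$ independently and uniformly.
- **Cyclic replay** draws $J_0$ uniformly and sets $J_t=J_0+t$.

Stationary replay is a fully overfitted diffusion policy. Let the score network depend on the state through its block, and let it be unrestricted in $(x,\tau)$. The fine-tuning minimizer on a block is then $\nabla_x\log\sum_i\phi_\tau(x|a_i^0)$, with the sum over that block. As $T_0\to0$ and $T\to\infty$, the sampler (2.3) returns a uniformly chosen action of the block. Cyclic replay has the same one-step law, but uses no demonstration twice within $B$ steps.

**Theorem 3.3 (Fine-tuning).** Let $q\ge2$, and let $h$ be $(\Lambda,\eta)$-adequate and independent of the target sample. For every target MDP and an absolute constant $C$,

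$$\mathbb E\big|V(\pi^0)-V(\hat\pi)\big|\le CH^{3/2}\Big(\eta+\Lambda\sqrt q\,(B/m)^{1/q}+\sqrt{H/m}\Big)+2Hp_B,$$

where $p_B=H^2/B$ for stationary replay and $p_B=\gamma^B$ for cyclic replay.

Take $B=\lceil H\log m\rceil$ for cyclic replay and $B=\lceil(H^{3q/2}m)^{1/(q+1)}\rceil$ for stationary replay. Up to absolute constants, the two bounds become

$$H^{3/2}\eta+(1+\Lambda\sqrt q)\,H^{3/2}\Big(\frac{H\log m}{m}\Big)^{1/q}
\quad\text{and}\quad
H^{3/2}\eta+(1+\Lambda\sqrt q)\,H^2m^{-1/(q+1)}.\tag{3.1}$$

If the prescribed $B$ exceeds $m$, these bounds hold for any policy, because values lie in $[0,H]$.

The proofs are in Appendix A, which also treats finite $T$ and positive $T_0$. The idea is that a stored action, when first used, is an exact sample from the expert at a nearby state. Its randomness is part of the behavior being imitated and does not need to be averaged away.

**Comparison with Cheng et al. (2025).** Use their pre-trained ReLU encoder with $T_0=\varepsilon^2$ and $T=\log(1/\varepsilon)$. In their meta-learning setting, their Propositions 3.3 and 3.5 and Theorem 4.1 bound the average of $\inf_f\mathcal L$ over target tasks, with high probability, by $\widetilde O(\varepsilon^2+n^{-1}\varepsilon^{-d_a-d-7}+K^{-1}\varepsilon^{-D})$. Proposition 3.2 and (3.1) then give the gap

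$$\widetilde O\Big(H^{3/2}\big[(H/m)^{1/d}+n^{-1/(d_a+d+9)}+K^{-1/(D+2)}\big]\Big).$$

Their task diversity setting is analogous. So the action dimension leaves the exponent of $m$ without any new assumption. This paragraph is the only place where we use their results.

## 4 End-to-End Minimax Rates

To remove $d_a$ from the source exponents as well, we ask that the sources cover the target and detect changes in $h_*$.

**Assumption 4.1 (Informative sources).** There are $\kappa\ge1$ and $\nu>0$ such that $\mu^0\le\kappa\mu^k$ for all $k\geq1$ and, for all $s,s'$,

$$\frac1K\sum_{k=1}^K\mathrm{Hel}^2\big(\pi^k(\cdot|s),\pi^k(\cdot|s')\big)\ge\nu\,\|h_*(s)-h_*(s')\|^2 .$$

This is a nonlinear analogue of the smallest singular value condition in linear multi-task learning. It does not refer to a hypothesis class, and it can hold with $K=1$.

### 4.1 Pre-Training at One Noise Level

Divide $[0,1]^{d_a}$ into $N^{d_a}$ congruent cubes $Q$. For $\theta=(\theta_Q)_Q$ with $\theta_Q\in\mathbb R^{d_a}$, let $f_\theta=\sum_Q\theta_Q\mathbf 1_Q$. If actions have density $p$, the minimizer of $\mathbb E\,\ell_1(a,f_\theta)$ is

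$$\theta_Q[p]=\frac{\int_Q\nabla p_1}{\int_Qp_1}.$$

For fixed $N$, this vector field is not a consistent model of the score. It nevertheless detects changes in the condition at every scale.

**Lemma 4.1.** For every $\delta>0$ there is an integer $N$ such that, for every $g$ as in Assumptions 3.1–3.3 and all $w,w'$,

$$\mathrm{Hel}\big(g(\cdot,w),g(\cdot,w')\big)\le\delta\|w-w'\|+N\big\|\theta[g(\cdot,w)]-\theta[g(\cdot,w')]\big\| .$$

Fix this $N$ for $\delta=\sqrt\nu/2$. Let $\Theta$ be the class of maps $w\mapsto\theta(w)$ that are bounded by $R$ and $R$-Lipschitz, for a large constant $R$. Let $\Theta_\varepsilon\subset\Theta$ be a smallest $\varepsilon$-net in the supremum norm. Given a finite class $\mathcal H$ of encoders into $[0,1]^d$, pre-training solves

$$\min_{\theta^1,\dots,\theta^K\in\Theta_\varepsilon,\ h\in\mathcal H}\ \sum_{k=1}^K\sum_{i=1}^n\ell_1\big(a_i^k,f_{\theta^k(h(s_i^k))}\big).\tag{4.1}$$

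**Theorem 4.2 (Pre-training).** Suppose Assumptions 3.1–3.3 and 4.1 hold, and some member of $\mathcal H$ is uniformly within $\varepsilon\le1$ of $h_*$. Then the encoder $\hat h$ from (4.1) is $(\Lambda,\eta)$-adequate with

$$\Lambda\lesssim1,\qquad\mathbb E\eta^2\lesssim\varepsilon^2+\frac{\varepsilon^{-d}}n+\frac{\log|\mathcal H|}{nK}.$$

If $\mathcal H$ is a smallest $\varepsilon$-net of the $L$-Lipschitz encoders, a suitable $\varepsilon$ gives $\mathbb E\eta\lesssim n^{-1/(d+2)}+(nK)^{-1/(D+2)}$.

### 4.2 Optimality Gap Bounds

Define

$$\mathsf r=H\wedge H^{3/2}\Big[(H/m)^{1/d}+\Big((H/m)^{1/D}\wedge(nK)^{-1/(D+2)}\Big)\Big],$$

$$\mathsf r_{\rm st}=m^{-1/(d+1)}+\Big(m^{-1/(D+1)}\wedge(nK)^{-1/(D+2)}\Big).$$

An *instance* is a collection of MDPs and experts satisfying Assumptions 3.1–3.3 and 4.1.

**Theorem 4.3 (Upper bounds).** Suppose $n\ge m^{1+2/d}$ or $n^{D-d}\ge K^{d+2}$. Use $\hat h$ or the identity as the encoder, whichever has the smaller bound. On every instance,

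$$\mathbb E\big|V(\pi^0)-V(\hat\pi)\big|\lesssim
\begin{cases}\mathsf r\sqrt{\log m}&\text{for cyclic replay},\\ H^2\,\mathsf r_{\rm st}&\text{for stationary replay}.\end{cases}$$

For other values of $n$, the same bounds hold with $n^{-1/(d+2)}$ added to $(nK)^{-1/(D+2)}$.

In the lower bounds here and in Section 5, $L$ and $C_1$ are sufficiently large and $C_2$ and $\nu$ are sufficiently small, depending only on the dimensions.

**Theorem 4.4 (Lower bounds).** For all $m,n,K,H$ and every learner, there is an instance with

$$\mathbb E\big[V(\pi^0)-V(\hat\pi)\big]\gtrsim\frac{\mathsf r}{\log(mnKH)}.$$

If the learner outputs stationary policies, there is also an instance with expected gap $\gtrsim\mathsf r_{\rm st}/\log(mnK)$. The terms involving $d$ hold without the logarithm, even if $h_*$ is known.

The proofs are in Appendix B. The hard instances have smooth joint densities, so they also meet the density requirement of Cheng et al. (2025).

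**The Value of Pre-Training.** Fix $H$, ignore logarithms, and consider the regime of Theorem 4.3. Without useful source data the rate is $m^{-1/D}$. Pre-training starts to help when $nK$ exceeds $m^{1+2/D}$, and its benefit is complete at $nK=m^{(D+2)/d}$. Neither threshold involves $d_a$. For control, the benefit of a pre-trained encoder therefore persists when the output distribution is much more complex than the encoder.

**Why the Exponents Differ.** Target actions can be replayed, so target samples enter with the exponent of noiseless interpolation. Source actions come from other experts and must be used to estimate $h_*$, so they enter with the regression exponent. A stationary policy that revisits a state repeats its own sampling error. It must control variance as well as bias, and this turns $d$ into $d+1$.

## 5 Necessity of Memorization

Given the target sample and a radius $\varrho$, define the probability that a policy nearly copies a demonstration:

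$$\mathrm{Copy}_\varrho(\pi)=d^\pi\Big\{(s,a):\ \|h_*(s)-h_*(s_i^0)\|\vee\|a-a_i^0\|\le\varrho\ \text{ for some } i\le m\Big\}.$$

**Theorem 5.1 (Memorization).** Fix $\gamma$ and $\alpha>2/(d+d_a)$, and let $n,K$ depend arbitrarily on $m$. Let $N_\alpha$ be the least positive integer with

$$N_\alpha\big(\alpha(d+d_a)-2\big)>2-\alpha d .$$

Suppose a learner has worst-case expected gap $o(m^{-\alpha})$. Then there is a sequence of instances, in which the state never changes, such that for $\varrho=m^{-\alpha/2}$,

$$\liminf_{m\to\infty}\mathbb E\,\mathrm{Copy}_\varrho(\hat\pi)\ge\frac1{N_\alpha},\qquad \mathbb E\,\mathrm{Copy}_\varrho(\pi^0)\to0 .$$

In particular, $\liminf_m\mathbb E\,\mathrm{TV}(d^{\hat\pi},d^{\pi^0})\ge1/N_\alpha$. If $\alpha>4/(2d+d_a)$, then $N_\alpha=1$.

The proof is in Appendix C. For a stationary policy on these instances, the TV distance above equals $\mathbb E_{s\sim\mu^0}\mathrm{TV}(\hat\pi(\cdot|s),\pi^0(\cdot|s))$, the usual error of a CDM. So no uniformly consistent estimator of the expert can have a gap exponent above $2/(d+d_a)$, whatever its architecture or loss.

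A learner with gap $\widetilde O(m^{-1/d})$ satisfies the hypothesis for every $\alpha<1/d$. On the hard instances it must copy with probability bounded away from zero when $d_a>d$, and with probability tending to one when $d_a>2d$. For the stationary rate $m^{-1/(d+1)}$, the corresponding conditions are $d_a>d+2$ and $d_a>2d+4$.

A small gap is compatible with a large TV distance because the MDP is fixed before the demonstrations are drawn. A reward designed after seeing them could tell the two policies apart.

## 6 Conclusion and Discussion

We determined the minimax optimality gap for few-shot behavior cloning with a shared representation. Its exponents do not depend on the action dimension. The rate is attained by coarse denoising during pre-training and memorization during fine-tuning. For high-dimensional actions, memorization is also necessary in the worst case, which gives a precise form to the hypothesis of He et al. (2025).

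There are several limitations. First, Lemma 4.1 is proved by compactness. The constants in Section 4 depend on $d_a$, possibly very badly, although the constant in Theorem 3.3 is absolute. Second, we do not show that (4.1) can be solved efficiently. Third, our bounds need not match when there are very many small source tasks, and we have not determined the horizon dependence for stationary policies. Fourth, the lower bounds concern independent state–action pairs and arbitrary dynamics and rewards. Observed transitions or smooth rewards may allow better rates. Finally, replay is appropriate when outputs are judged by their consequences, and not when new outputs are required.

## A Proofs in Section 3

### A.1 Preliminaries

**Proof of Lemma 3.1.** Put $p=g^k(\cdot,w)$, $p'=g^k(\cdot,w')$ and $\Delta=\|w-w'\|$. By Assumption 3.3, $\log(p'/p)$ is $L\Delta$-Lipschitz. Its mean is nonpositive under $p$ and nonnegative under $p'$. Its absolute value at the origin is therefore at most $L\Delta\sigma_*$, and

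$$|\log(p'/p)(a)|\le L\Delta(\|a\|+\sigma_*).\tag{A.1}$$

Integrating $(\sqrt{p'}-\sqrt p)^2\le\frac14(p+p')\log^2(p'/p)$ gives $\mathrm{Hel}^2(p,p')\le2L^2\sigma_*^2\Delta^2$. ∎

**Lemma A.1.** If $p=g^k(\cdot,w)$ and $\tau\le1$, then $\mathrm{Hel}^2(p,p_\tau)\lesssim\tau$.

*Proof.* The density $p_\tau$ is the average over $z\sim\mathcal N(0,I)$ of
$$p^z(a)=e^{\tau d_a}p(a+v(a)),\qquad v(a)=(e^\tau-1)a-\sqrt{e^{2\tau}-1}\,z.$$
Smoothness of $\log p$ and integration by parts give

$$\mathrm{KL}(p\|p^z)\le-\mathbb E_p\langle\nabla\log p,v\rangle+\tfrac L2\mathbb E_p\|v\|^2=d_a(e^\tau-1)+\tfrac L2\mathbb E_p\|v\|^2\lesssim\tau(1+\|z\|^2).$$

Average over $z$, using (2.1) and convexity. ∎

The next lemma is known (Jayram, 2009; Foster, Han, Qian and Rakhlin, 2024). We include a proof.

**Lemma A.2.** Let $P,Q$ be laws of a finite sequence, with conditional kernels $P_t,Q_t$. Let $A_t=\mathrm{Hel}^2(P_t,Q_t)$, which is a function of the past, and let $A=\sum_tA_t$. Then $\mathrm{Hel}^2(P,Q)\le40\,\mathbb E_PA$.

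*Proof.* Let $Q'$ use $Q_t$ while $\sum_{u\le t}A_u\le1/2$, and $P_t$ afterwards. Put $A'_t=\mathrm{Hel}^2(P_t,Q'_t)$ and $A'=\sum_tA'_t$, so that $A'\le A\wedge\frac12$. Telescoping gives

$$\mathrm{Hel}^2(P,Q')=\sum_t\int A_t'\sqrt{dP_{<t}\,dQ'_{<t}}\le\tfrac12\mathbb E_PA'+\tfrac12\mathbb E_{Q'}A'.$$

Since $dQ'\le2\,dP+2(\sqrt{dQ'}-\sqrt{dP})^2$, we have $\mathbb E_{Q'}A'\le2\mathbb E_PA'+\mathrm{Hel}^2(P,Q')$. Hence $\mathrm{Hel}^2(P,Q')\le3\mathbb E_PA$. The laws $Q$ and $Q'$ agree on $\{A\le1/2\}$, so

$$\mathrm{Hel}^2(Q,Q')\le2Q'(A>\tfrac12)\le4P(A>\tfrac12)+4\mathrm{Hel}^2(P,Q')\le20\,\mathbb E_PA.$$

The triangle inequality finishes the proof. ∎

### A.2 Proof of Proposition 3.2

Let $q_w$ be the output law of (2.3) when the network input is $w$. The Girsanov bound for diffusion samplers (Chen et al., 2023) states that

$$\mathrm{KL}\big(\pi^0_{T_0}(\cdot|s)\,\|\,q_w\big)\le\mathrm{KL}\big(\pi_T^0(\cdot|s)\,\|\,\varphi\big)+\int_{T_0}^T\mathbb E_{x\sim\pi^0_\tau(\cdot|s)}\|f(x,w,\tau)-\nabla\log\pi^0_\tau(x|s)\|^2d\tau .$$

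The first term is $O(e^{-2T})$ by convexity. Let $\mathcal L(s)$ be the score error at state $s$. Splitting at $\|x\|_\infty=R_f$ and using Assumption 3.2 bounds the integral by

$$2T\mathcal L(s)+2T\gamma_f^2\|w-h(s)\|^2+CTM_f^2e^{-cR_f^2}.$$

With Lemma A.1, this gives $\mathrm{Hel}(\pi^0(\cdot|s),q_w)\le e(s)+\gamma_f\sqrt{2T}\|w-h(s)\|$, where

$$e(s)^2=C\big(T\mathcal L(s)+T_0+e^{-2T}+TM_f^2e^{-cR_f^2}\big).$$

Apply this at $s$ and at $s'$, both times with $w=h(s')$, and add. ∎

### A.3 Proof of Theorem 3.3

At least half of the demonstrations are kept, so we may assume that $B$ divides $m$.

**Step 1: a single query.** Draw $s\sim\mu^0$ independently of the sample, and let $I$ be a uniform index from its block. We claim that

$$\mathbb E\,e(s_I^0)^2\le2\eta^2,\qquad\mathbb E\|h(s)-h(s^0_I)\|^2\le16q\,(2B/m)^{2/q}.\tag{A.2}$$

Sort the $m+1$ states by key. By exchangeability, the rank of the query is uniform and independent of the sorted list. The query and its block occupy $B+1$ consecutive ranks. A given rank can thus be selected from at most $2B$ query ranks, each time with conditional probability at most $1/B$. So it is selected with probability at most $2/(m+1)$, which proves the first bound.

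Each gap between consecutive keys separates the query from the selected point for at most $2B$ query ranks. The first coordinates of their keys therefore differ by at most $2B/m$ in expectation. The Hölder bound for $\mathsf c$ and Jensen's inequality, with $2/q\le1$, give the second bound.

Two independent queries share a block only if their ranks among the $m+2$ keys differ by at most $B+1$. Their selected indices therefore satisfy

$$\mathbb P(I=I')\le\frac{2(B+1)}{m+1}\cdot\frac1B\le\frac4m.\tag{A.3}$$

**Step 2: an episode with fresh actions.** Let $\zeta$ be independent of everything else, with $\mathbb P(\zeta=t)=(1-\gamma)\gamma^t$. Then $V(\pi)=H\,\mathbb E_\pi Y$ for $Y=r(s_\zeta,a_\zeta)$. An *episode* consists of $\zeta$ and $(s_t,U_t,J_t,a_t)_{t\le\zeta}$. It determines the selected indices $I_t$.

Condition on the demonstrated states and their keys, and define three laws of an episode.

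- Under $P$, the action $a_t$ is drawn from $\pi^0(\cdot|s_t)$. The indices are computed but not used.
- Under $Q$, the action $a_t$ is a fresh draw from $\pi^0(\cdot|s^0_{I_t})$.
- Under $\hat P$, the action is $a^0_{I_t}$. This law also depends on the demonstrated actions.

Let $\Gamma=\mathrm{Hel}(P,Q)$. Under $P$, each pair $(U_t,J_t)$ is uniform and independent of $(s_t,\zeta)$. The expected sum over $t\le\zeta$ of a function of $(s_t,I_t)$ is therefore $H$ times its mean for a single query. Lemma A.2, applied given $\zeta$, together with adequacy and (A.2), yields

$$\mathbb E\Gamma^2\le CH\big(\eta^2+\Lambda^2q(B/m)^{2/q}\big).\tag{A.4}$$

Let $G$ be the event that $I_0,\dots,I_\zeta$ are distinct. For stationary replay, $P(G^c)\le\mathbb E\binom{\zeta+1}2/B\le H^2/B$. For cyclic replay, $P(G^c)\le\mathbb P(\zeta\ge B)=\gamma^B$. In both cases $P(G^c)\le p_B$.

Let $S$ be the event that two episodes select a common index. By (A.3),

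$$\mathbb E\,P^{\otimes2}(S)\le4H^2/m.\tag{A.5}$$

**Step 3: stored actions.** Write $\mathbb E_a$ for the expectation over the demonstrated actions given their states. These actions are independent, and we may reveal each one when its index is first selected. Hence $\mathbb E_a\hat P$ and $Q$ agree up to and including the first repeated selection of an index. The same holds for $\bar P=\mathbb E_a[\hat P^{\otimes2}]$ and $Q^{\otimes2}$, with the two episodes run one after the other.

Put $W=\mathbb E_{\hat P}[Y\mathbf 1_G]$. The first statement gives $\mathbb E_aW=\mathbb E_Q[Y\mathbf 1_G]$ and $\mathbb E_a\hat P(G^c)=Q(G^c)$. The second shows that $\bar P$ and $Q^{\otimes2}$ agree on $(G\times G)\setminus S$, so

$$\mathbb E_aW^2\le(\mathbb E_aW)^2+\bar P\big((G\times G)\cap S\big).$$

On $(G\times G)\cap S$, the first repeated selection occurs in the second episode and picks an index of the first. The event that this happens has the same probability under $\bar P$ and $Q^{\otimes2}$, and it is contained in $S$. Thus $\mathrm{Var}_a(W)\le Q^{\otimes2}(S)$. By (2.1),

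$$\begin{aligned}\frac1H\mathbb E_a\big|V(\hat\pi)-V(\pi^0)\big|&\le\mathbb E_a\hat P(G^c)+\sqrt{\mathrm{Var}_a(W)}+Q(G^c)+|\mathbb E_QY-\mathbb E_PY|\\&\le2P(G^c)+\sqrt{P^{\otimes2}(S)}+5\Gamma .\end{aligned}$$

Take expectations and use (A.4) and (A.5). ∎

**Finite $T$ and positive $T_0$.** Suppose Assumptions 3.1–3.3 hold. If the overfitted sampler starts from the block's noised empirical law at time $T$, it outputs a draw from $\phi_{T_0}(\cdot|a_I^0)$. The proof applies with $Q$ drawing from $\pi^0_{T_0}(\cdot|s^0_{I_t})$, and Lemma A.1 adds $C\sqrt{T_0}$ to $\eta$. Starting from $\mathcal N(0,I)$ instead changes each action law by at most $Ce^{-T}(1+\max_i\|a_i^0\|)$ in TV. This adds $CH^2e^{-T}\sqrt{\log m}$ to the bound. For $T_0=1/m$ and $T=1+\log m$, neither term changes the stationary rate in (3.1).

## B Proofs in Section 4

### B.1 Proofs of Pre-Training and of the Upper Bounds

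**Proof of Lemma 4.1.** We argue by compactness, as in Ehrling's lemma. Suppose the claim fails for some $\delta$ and every $N$. Let $p^N,p'^N$ be the two densities of a counterexample, and let $\Delta_N>0$ be the distance between their conditions. Put

$$u^N=\frac{\log(p'^N/p^N)}{\Delta_N},\qquad v^N=\frac{p'^N-p^N}{\Delta_N}=p^N\,\frac{e^{\Delta_Nu^N}-1}{\Delta_N}.$$

By (A.1), the $u^N$ are $L$-Lipschitz and bounded at the origin. By Assumptions 3.2 and 3.3, the $p^N$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $\Delta_N$ converges, and $p^N\to p$ and $u^N\to u$ locally uniformly. Hence $v^N$ converges pointwise to some $v$.

We have $|v^N|\le|u^N|(p^N\vee p'^N)\le C(1+\|a\|)e^{-C_2\|a\|^2}$. By dominated convergence, $p^N\to p$ and $v^N\to v$ in $L^1$, so $\int p=1$ and $\int v=0$. Bounding the squared Hellinger distance by the symmetrized KL divergence gives

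$$\delta^2\le\frac{\mathrm{Hel}^2(p^N,p'^N)}{\Delta_N^2}\le\int u^Nv^N\longrightarrow\int uv.$$

Thus $v\neq0$.

Fix $x\in[0,1]^{d_a}$, and let $\langle\cdot\rangle$ denote the average over the cube $Q$ of side $1/N$ that contains $x$. Then

$$\frac{\theta_Q[p'^N]-\theta_Q[p^N]}{\Delta_N}=\frac{\langle\nabla v_1^N\rangle\langle p_1^N\rangle-\langle\nabla p^N_1\rangle\langle v_1^N\rangle}{\langle p_1^N\rangle\langle p_1'^N\rangle}.$$

By Lemma 3.1 and the failure of the claim, the left side has norm at most $\Lambda_0/N$. The denominator is bounded above. Convergence in $L^1$ implies uniform convergence of the smoothed functions and their gradients. Therefore $p_1\nabla v_1-v_1\nabla p_1=0$ at $x$.

It follows that $v_1=cp_1$ on the unit cube for some real $c$. Both sides are real analytic, so equality holds everywhere. Gaussian smoothing is injective on $L^1$, so $v=cp$. Integration gives $c=0$, which contradicts $v\ne0$. ∎

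**Proof of Theorem 4.2.** Let $\theta_*^k(w)=\theta[g^k(\cdot,w)]$. By Assumption 3.2, the smoothed densities are uniformly bounded below on the unit cube. With Lemma 3.1, this shows that $\theta^k_*\in\Theta$ for a large constant $R$.

Up to a term that does not depend on $\theta$,

$$\ell_1(a,f_\theta)=\sum_Q\Big(\|\theta_Q\|^2\int_Q\phi_1(x|a)\,dx-2\Big\langle\theta_Q,\int_Q\nabla\phi_1(x|a)\,dx\Big\rangle\Big),$$

and the coefficients are bounded uniformly in $a$. Fix a candidate in (4.1) and an observation $(s,a)$ from task $k$. Put $\theta=\theta^k(h(s))$, $\theta_*=\theta_*^k(h_*(s))$ and $X=\ell_1(a,f_\theta)-\ell_1(a,f_{\theta_*})$. Then

$$|X|\lesssim\|\theta-\theta_*\|\lesssim1,\qquad\mathbb E[X|s]=\sum_Q\|\theta_Q-\theta_{*,Q}\|^2\int_Q\pi_1^k(x|s)\,dx\asymp\|\theta-\theta_*\|^2 .$$

So $\mathbb EX^2\lesssim\mathbb EX$, and $\mathbb Ee^{-cX}\le e^{-c\mathbb EX/2}$ for a small constant $c$.

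For a candidate $j$, let $Z_j$ be the sum of its $nK$ independent excess losses, and let $z_j=\mathbb EZ_j$. Then $\mathbb E\exp(c(z_j/2-Z_j))\le1$. Let $\mathcal C$ be the set of candidates and $\hat j$ the minimizer. Summing over $\mathcal C$ and applying Jensen's inequality gives

$$\tfrac12\mathbb Ez_{\hat j}\le\mathbb EZ_{\hat j}+c^{-1}\log|\mathcal C|\le\min_jz_j+c^{-1}\log|\mathcal C|.$$

Here $\min_jz_j\lesssim nK\varepsilon^2$. Bounded Lipschitz maps on $[0,1]^q$ have $\varepsilon$-entropy $O(\varepsilon^{-q})$ (Kolmogorov and Tikhomirov, 1959), so $\log|\mathcal C|\lesssim K\varepsilon^{-d}+\log|\mathcal H|$. Define

$$\hat e(s)^2=\frac1K\sum_{k=1}^K\|\hat\theta^k(\hat h(s))-\theta^k_*(h_*(s))\|^2 .$$

Since $\mu^0\le\kappa\mu^k$, we obtain $\mathbb E\,\mathbb E_{\mu^0}\hat e^2\lesssim\varepsilon^2+\varepsilon^{-d}/n+\log|\mathcal H|/(nK)$.

Take the root mean square over $k$ in Lemma 4.1, and use Assumption 4.1 and $\delta=\sqrt\nu/2$. This gives

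$$\frac{\sqrt\nu}2\|h_*(s)-h_*(s')\|\le N\Big(\hat e(s)+\hat e(s')+R\|\hat h(s)-\hat h(s')\|\Big).$$

By Lemma 3.1, $\hat h$ is adequate with $e=2N\Lambda_0\hat e/\sqrt\nu$ and $\Lambda=2NR\Lambda_0/\sqrt\nu$. For the last claim, $\log|\mathcal H|\lesssim\varepsilon^{-D}$, and we take $\varepsilon=n^{-1/(d+2)}\vee(nK)^{-1/(D+2)}$. ∎

**Proof of Theorem 4.3.** Apply (3.1) to the identity, with $q=D$ and $\eta=0$. Apply it also to $\hat h$, conditionally on the source data, with $q=d$ and $\eta$ from Theorem 4.2. Take the smaller bound, and recall that the gap is at most $H$. If $n\ge m^{1+2/d}$, then $n^{-1/(d+2)}\le m^{-1/d}$. If $n^{D-d}\ge K^{d+2}$, then $n^{-1/(d+2)}\le(nK)^{-1/(D+2)}$. In either case this term is absorbed. ∎

### B.2 Two Families of Experts

Let $q\in\{d,D\}$, and let $b$ be small with $1/(2b)$ an integer. Tile $[0,1/2]^q$ by $J=(2b)^{-q}$ cubes of side $b$ with lower corners $c_j$. Fix a smooth $\psi:\mathbb R^q\to[0,1]$ that is supported in $(0,1)^q$ and equals $1$ on $[1/4,3/4]^q$. Put $\psi_j=\psi((\cdot-c_j)/b)$.

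The *site* $S_j$ is the set of states whose first $q$ coordinates lie in $c_j+b[1/4,3/4]^q$. Let $S_\varnothing=[3/4,1]^D$. Below, $\mathbf e$ is the first coordinate vector and $a^{(1)}$ is the first coordinate of an action.

**Family I ($q=d$).** Let $\epsilon=b$, let the $\xi_j$ be independent uniform signs, and let $h_*$ be the projection on the first $d$ coordinates. Set

$$g^0(\cdot,w)=\mathcal N\Big(\epsilon\sum_j\xi_j\psi_j(w)\,\mathbf e,\ I\Big),\qquad g^k(a,w)=\varphi(a)\Big(1+\frac1{2d}\sum_{i=1}^dw_i\sin(ia^{(1)})\Big)\quad(k\ge1).$$

**Family II ($q=D$).** Let $\lambda=\lceil6\log_2(1/b)\rceil$ and $\epsilon=b/\lambda$. Let the $\omega_j$ be independent $\mathrm{Binomial}(\lambda,1/2)$ variables, and put $\xi_j=(-1)^{\omega_j}$. Set

$$h_*(s)=\epsilon\sum_j\omega_j\psi_j(s)\,\mathbf e,\qquad g^0(\cdot,w)=\mathcal N\big(\epsilon\cos(\pi w_1/\epsilon)\,\mathbf e,\ I\big),\qquad g^k(\cdot,w)=\mathcal N(w_1\mathbf e,I)\quad(k\ge1).$$

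Both families satisfy Assumptions 3.1–3.3 with constants that do not depend on $b$. The Hellinger condition of Assumption 4.1 holds in Family I because the sines are linearly independent. It holds in Family II because $\mathrm{Hel}^2(\mathcal N(x,1),\mathcal N(y,1))=2(1-e^{-(x-y)^2/8})$.

In both families the $\xi_j$ are independent uniform signs, and the target expert on $S_j$ is $\mathcal N(\epsilon\xi_j\mathbf e,I)$.

In every construction below, the source MDPs ignore actions and follow the state chain of the target expert. Hence $\mu^k=\mu^0$.

**Lemma B.1.** Suppose all demonstrated states are drawn from a law $\bar\mu$ on $S_\varnothing\cup\bigcup_jS_j$ that does not depend on the parameters and satisfies $\bar\mu(S_j)\le1/J$. In Family II, assume also that $6nKb^2\le J$. Then the laws of the data given $\xi_j=1$ and given $\xi_j=-1$ are within Hellinger distance $\delta$, where

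$$\delta^2=\big(m/J+4b^4\lambda^2\big)\epsilon^2 .$$

The second term is absent in Family I.

*Proof.* By convexity we may condition on the parameters of the other sites. Given $\xi_j$, the source and target data are then independent. The target data contribute at most $m\epsilon^2/J$ to the squared distance. In Family I the source data contribute nothing.

For Family II we use moment matching, in the spirit of Lepski et al. (1999). Condition on the source states, and suppose $n_j$ of them lie in $S_j$. The normalized sum of their first action coordinates is sufficient for $\omega_j$. It has law $\mathcal N(y\omega_j,1)$ with $y=\epsilon\sqrt{n_j}$. The TV distance between the even and odd mixtures is

$$2^{-\lambda}\Big\|\sum_{i=0}^\lambda(-1)^i\binom\lambda i\varphi(\cdot-iy)\Big\|_1\le2^{-\lambda}y^\lambda\|\varphi^{(\lambda)}\|_1\le2^{-\lambda}y^\lambda\sqrt{\lambda!}.$$

Here we wrote the finite difference as an integral of the $\lambda$-th derivative, and used the $L^2$ norm of the Hermite polynomial. The right side is at most $2^{-\lambda}$ when $n_j\le\lambda/b^2$.

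Since $\lambda/b^2\ge6\mathbb En_j$, Chernoff's bound gives $\mathbb P(n_j>\lambda/b^2)\le2^{-\lambda}$. The source data therefore contribute at most $2^{2-\lambda}\le4b^6=4b^4\lambda^2\epsilon^2$. ∎

### B.3 Proof of Theorem 4.4 for Arbitrary Policies

Let $c$ be a small constant. Take the largest admissible $b$ with $b\le c\,(H^{-1/2}\wedge(H/m)^{1/q})$. In Family II, require also $b\le c(nK)^{-1/(D+2)}$. Then Lemma B.1 applies, and $\delta/(\sqrt H\epsilon)$ is as small as we wish when $c$ is small.

**Step 1: a majority task.** Let $t_0$ be an odd integer in $[H,H+2]$. An episode starts at a uniformly random site $j$ and stays there. A register with values in a finite set $\mathcal Z$ records the time and the sum $\Sigma$ of the signs of $a_t^{(1)}$. It freezes after $t_0$ actions. The reward is $1$ if the register is frozen and $\xi_j\Sigma>0$, and is $0$ otherwise. Thus

$$V(\pi)=H\gamma^{t_0}\,\mathbb P_\pi(\xi_j\Sigma>0),\qquad\gamma^{t_0}\ge1/16 .$$

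Each sign played by the expert equals $\xi_j$ with probability $\Phi(\epsilon)$. The derivative of $\mathbb P(\mathrm{Binomial}(t_0,p)>t_0/2)$ in $p$ is

$$t_0\binom{t_0-1}{(t_0-1)/2}\big(p(1-p)\big)^{(t_0-1)/2}.$$

Since $\epsilon\le H^{-1/2}$, this is at least an absolute constant times $\sqrt H$ on $[1/2,\Phi(\epsilon)]$. The expert therefore succeeds with probability at least $\frac12+c_1\sqrt H\epsilon$, with $c_1>0$ absolute.

**Step 2: hiding the register.** The register must be part of the state, but it must not reveal $\xi_j$. We use a random encoding, a familiar device in lower bounds with rich observations.

Place disjoint small cubes in each site, indexed by $(i,y)\in\{1,\dots,M\}\times\mathcal Z$. Draw independent uniform permutations $\Pi_1,\dots,\Pi_M$ of $\mathcal Z$. A state in cube $(i,y)$ has register value $\Pi_i(y)$. To enter register value $z$, initially or after a transition, the MDP draws $i$ uniformly. It then draws the state from a fixed smooth density in cube $(i,\Pi_i^{-1}(z))$ of the current site. For each choice of parameters and permutations, this is a valid instance.

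Consider the $m+nK$ demonstrated states and the first $t_0$ states of the learner's episode. Their indices $i$ are distinct except with probability at most $(m+nK+t_0)^2/M$. Reveal $\Pi_i$ when $i$ first appears. Until an index repeats, each label $\Pi_i^{-1}(z)$ is a fresh uniform variable, whatever $z$ is.

After averaging over the permutations, the experiment is therefore within $o(1)$ in TV, as $M\to\infty$, of the following one. The data are as in Lemma B.1, with $\bar\mu$ the uniform mixture over all sites and cubes. The states of the episode are independent draws from $\bar\mu(\cdot|S_j)$.

In this experiment, the sign of $\Sigma$ is a randomized function of $j$ and the data. It equals $\xi_j$ with probability at most $(1+\delta)/2$.

**Step 3: conclusion.** Choose $c$ so that $\delta\le c_1\sqrt H\epsilon$, and take $M$ large. The gap averaged over instances is at least

$$\frac H{16}\Big(c_1\sqrt H\epsilon-\frac\delta2-o(1)\Big)\gtrsim H^{3/2}\epsilon .$$

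Family I gives $H\wedge H^{3/2}(H/m)^{1/d}$. Family II gives $\lambda^{-1}\big[H\wedge H^{3/2}\big((H/m)^{1/D}\wedge(nK)^{-1/(D+2)}\big)\big]$, where $\lambda\lesssim\log(mnKH)$. The larger of the two proves the claim. ∎

### B.4 Proof of Theorem 4.4 for Stationary Policies

Take the largest admissible $b\le cm^{-1/(q+1)}$. In Family II, require also $b\le c(nK)^{-1/(D+2)}$. For small $c$, Lemma B.1 gives $\delta^2\le\epsilon\le1/4$.

The initial state lies in a uniformly random site and has a fixed smooth density there. Put $p_j=\Phi(\epsilon\xi_j)$, and fix $\varsigma\in\{-1,1\}$. From $s\in S_j$, action $a$ keeps the state at $s$ with probability

$$\frac12+\frac\varsigma2\,\xi_j\big(\mathbf 1\{a^{(1)}>0\}-p_j\big).$$

Otherwise the state is drawn from a fixed smooth density on $S_\varnothing$ and stays there forever. The reward is $\mathbf 1\{s\in S_\varnothing\}$.

The expert stays with probability exactly $1/2$. Hence the state distribution of the data depends on no parameter, and Lemma B.1 applies. The law of the data does not depend on $\varsigma$.

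For a stationary $\hat\pi$ and an initial state $s\in S_j$, define

$$Z=\hat\pi(a^{(1)}>0\,|\,s)-\tfrac12,\qquad\epsilon'=\Phi(\epsilon)-\tfrac12\ge\epsilon/3,\qquad u=\xi_jZ-\epsilon'.$$

The learner stays with probability $(1+\varsigma u)/2$. Its gap from $s$ is $F(\varsigma u)-F(0)$, where

$$F(x)=\frac1{1-\gamma(1+x)/2}.$$

We have $F'(0)\ge1/4$, and $F''\ge1/8$ on $[-1,1]$. Let $\mathcal R$ be the learner's worst-case expected gap. Average over the parameters, the data and $s$, and choose $\varsigma$ to be the sign of $\mathbb Eu$. This gives

$$\mathcal R\ge\tfrac14|\mathbb Eu|+\tfrac1{16}\mathbb Eu^2.\tag{B.1}$$

The two terms cannot both be small, by a bias–variance argument of the kind studied by Derumigny and Schmidt-Hieber (2023). Fix $j$ and $s$, and let $\mathbb E_\pm$ denote expectation given $\xi_j=\pm1$. Lemma B.1 and the Cauchy–Schwarz inequality give

$$|\mathbb E_+Z-\mathbb E_-Z|\le\delta\sqrt{2\mathbb E_+Z^2+2\mathbb E_-Z^2}.$$

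Averaging over $j$ and $s$ yields $\mathbb E[\xi_jZ]\le\delta\sqrt{\mathbb EZ^2}\le\delta\big(\sqrt{\mathbb Eu^2}+\epsilon'\big)$. Since $\epsilon'=\mathbb E[\xi_jZ]-\mathbb Eu$, inequality (B.1) implies

$$\frac\epsilon6\le(1-\delta)\epsilon'\le|\mathbb Eu|+\delta\sqrt{\mathbb Eu^2}\le4\mathcal R+4\sqrt{\epsilon\mathcal R}.$$

Hence $\mathcal R\gtrsim\epsilon$. Family I gives the first term of $\mathsf r_{\rm st}$. Family II gives the second term divided by $\lambda\lesssim\log(mnK)$. ∎

## C Proofs in Section 5

**Proof of Theorem 5.1.** Fix a small $\iota>0$. Use the sites, the encoder and the source experts of Family I. Let $\rho$ pick a uniformly random site and then a point from a rescaled copy of one fixed smooth density. The state never changes. The density of $h_*(s)$ is then bounded by a constant that does not depend on $b$.

**Step 1: the experts.** Tile $[0,1]^{d_a}$ by cubes of side $b$. Keep those contained in a fixed compact subcube of $(0,1)^{d_a}$, chosen so that the kept cubes have total volume at least $1-\iota$ for small $b$. Let $c'_l$ be their lower corners, and let $A_l$ be their preimages under the coordinatewise map $\Phi$. Each $A_l$ has Gaussian measure $b^{d_a}$ and diameter at most $C_\iota b$.

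Take an admissible $b$ of order $\varrho$, with a constant depending on $\iota$, such that each $A_l$ and each $h_*(S_j)$ has diameter at most $\varrho$.

Choose a smooth $\chi$ supported in $(0,1)^{d_a}$ with $|\chi|\le1$, $\int\chi=0$ and $\int\chi^2\ge1-\iota$. Put $\chi_l(a)=\chi((\Phi(a)-c'_l)/b)$. For independent uniform signs $\xi_{jl}$, define

$$g^0(a,w)=\varphi(a)\Big(1+\beta\sum_{j,l}\xi_{jl}\psi_j(w)\chi_l(a)\Big),\qquad r(s,a)=\frac12+\frac12\sum_{j,l}\xi_{jl}\mathbf 1_{S_j}(s)\chi_l(a).$$

Here $\beta=c_\iota b^2$. The derivatives of $\Phi$ are bounded, so we can choose $c_\iota$ such that the perturbation inside the parentheses and its first two derivatives are at most $1/2$. The assumptions then hold with constants that do not depend on $\iota$ or $b$. The expert's mean reward is at least $\frac12+\frac\beta2(1-\iota)^2$.

**Step 2: the learner must act near demonstrations.** Let $n_{jl}$ be the number of target demonstrations in the box $S_j\times A_l$. The likelihood factorizes over boxes, and the source data do not depend on the signs. By subadditivity of $\tanh$ on $[0,\infty)$,

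$$\big|\mathbb E[\xi_{jl}\mid\text{data}]\big|\le\tanh\big(n_{jl}\operatorname{artanh}\beta\big)\le\beta n_{jl}.$$

Draw $(s,a)\sim d^{\hat\pi}$. Let $Z=n_{jl}$ if $(s,a)\in S_j\times A_l$, and $Z=0$ if it lies in no box. The transitions do not depend on the signs, so $(s,a)$ is independent of them given the data. The learner's mean reward, averaged over the signs, is therefore at most $\frac12+\frac\beta2\mathbb EZ$.

The gap is $H$ times the difference of mean rewards, and by hypothesis it is at most $o(\beta)$. Hence

$$\mathbb EZ\ge(1-\iota)^2-o(1).$$

**Step 3: crowded boxes are rare.** Each box has probability $b^{d_a}/J$ under the data distribution. The variable $Z\mathbf 1\{Z>N_\alpha\}$ is at most the number of demonstrations in the site of $s$ that share their box with at least $N_\alpha$ others. That site is uniform and independent of the data, so

$$\mathbb E[Z;Z>N_\alpha]\le\frac mJ\Big(\frac{mb^{d_a}}J\Big)^{N_\alpha}=O\Big(m^{1-\alpha d/2-N_\alpha(\alpha(d+d_a)/2-1)}\Big).$$

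This tends to zero by the definition of $N_\alpha$. It follows that $\mathbb P(Z\ge1)\ge(1-\iota)^2/N_\alpha-o(1)$.

**Step 4: conclusion.** If $Z\ge1$, then $(s,a)$ is counted by $\mathrm{Copy}_\varrho$. For each $m$, some choice of signs therefore gives

$$\mathbb E\,\mathrm{Copy}_\varrho(\hat\pi)\ge(1-\iota)^2/N_\alpha-o(1).$$

Under the expert, $(h_*(s),a)$ has a density bounded uniformly in $\iota$ and $b$. Hence $\mathrm{Copy}_\varrho(\pi^0)\le Cm\varrho^{d+d_a}$, which tends to zero because $\alpha>2/(d+d_a)$.

A diagonal sequence with $\iota\to0$ proves both limits. The TV bound follows because $\mathrm{TV}(d^{\hat\pi},d^{\pi^0})\ge\mathrm{Copy}_\varrho(\hat\pi)-\mathrm{Copy}_\varrho(\pi^0)$. Finally, $N_\alpha=1$ is equivalent to $\alpha(2d+d_a)>4$. ∎
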